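# Partial Least Squares across Separated Views: Optimal Communication at Every Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial least squares (PLS) learns a $k$-dimensional representation from two views of the same data. We ask how much information must pass between the views when samples and local computation are unlimited. For whitened Gaussian views of dimension $d$, we show that $\Theta(k^3d\log(d/k)/\epsilon^2)$ bits are necessary and sufficient for an $\epsilon$-suboptimal population objective, with no eigengap assumption. When the cross-covariance has rank $k$ and its nonzero singular values are at least $\rho$, we determine the cost for every number $r$ of rounds: it is $\Theta\big(kd\rho^{-2}\,r((d/k)^{1/r}-1)\big)$. Both results hold uniformly for $k$ up to a constant fraction of $d$, and noisy power iterations attain them. The lower bound rests on a dimension-free correlation inequality that lets us analyze an arbitrary protocol as if it were a sequence of matrix–vector products.

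## 1. Introduction

Arora, Mianjy and Marinov (2016) proposed judging PLS algorithms by their population objective, without an eigengap, in a regime where samples are free. They argued that this regime favors iterative stochastic approximation over forming and factoring an empirical cross-covariance matrix, and they supported the argument with upper bounds. Whether iteration is necessary, and whether some other method could do better, are questions about lower bounds. To pose them, one needs a resource that stays scarce when samples are free.

Multiview learning has such a resource. Its views often come from different instruments, and a whitened view by itself says nothing about the answer. Everything an algorithm learns therefore depends on information carried between the views. Existing methods differ sharply here. The empirical cross-covariance uses whole samples from both views. In the stochastic power method (Arora et al., 2012), each side needs only $k$ projections of the other side's sample.

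In this paper, we determine the necessary communication up to absolute constants. Put

$$\Delta=d/k,\qquad \Phi_r=r(\Delta^{1/r}-1).$$

As $r$ grows, $\Phi_r$ decreases from $\Delta-1$ to $\log\Delta$. We prove that learning $k$ factors of strength $\rho$ in $r$ rounds costs $\Theta(kd\,\Phi_r/\rho^2)$ bits, and that gap-free PLS costs $\Theta(k^3d\log\Delta/\epsilon^2)$ bits. Thus a method that summarizes one view once and solves the problem on the other side pays $d^2/\rho^2$, however small $k$ is. Further rounds help exactly as much as further power iterations do. The logarithmic cost of a random start is unavoidable, and it must be paid for all $k$ factors.

The closest earlier work concerns distributed correlation estimation. Hadar et al. (2019) showed that estimating a scalar correlation costs $\Theta(1/\epsilon^2)$ bits, using a symmetric strong data processing inequality. Sahasranand & Tyagi (2021) obtained $\Theta(d/\rho^2)$ for testing correlation between a vector and a scalar. Rahmani et al. (2025) showed that estimating the covariance of two $d$-dimensional views in operator norm costs $\tilde\Theta(d^2/\epsilon^2)$, even with interaction. Tan & Han (2026) treat sparse matrices, and Auddy et al. (2026) show that interaction helps in private regression with split features. These results do not give the cost of finding leading singular subspaces or its dependence on rounds. Simchowitz et al. (2018) proved lower bounds of order $k\log d$ for PCA, but for algorithms restricted to matrix–vector queries.

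The main difficulty is the dependence on $k$. Data processing inequalities bound an expected amount of information. That number cannot distinguish one factor learned well from $k$ factors learned slightly, although the first state is much cheaper to reach. Moreover, the combination of factors that a protocol has learned is itself random. We therefore prove an inequality with exponential tails, strong enough to control all combinations at once. It lets us carry the determinant potential of Simchowitz et al. (2018) from query algorithms to arbitrary protocols.

## 2. PLS with separated views

Let $(x,y)\in\mathbb R^d\times\mathbb R^d$ be centered and jointly Gaussian, with $\mathbb E[xx^\top]=\mathbb E[yy^\top]=I$ and unknown $M=\mathbb E[xy^\top]$. The PLS problem is

$$\text{maximize }\ \operatorname{Tr}(\hat U^\top M\hat V)\quad\text{subject to }\ \hat U^\top\hat U=\hat V^\top\hat V=I_k. \tag{1}$$

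Its value is $\|M\|_{(k)}$, the sum of the $k$ largest singular values. Because the views are whitened, this is also canonical correlation analysis.

**Protocols:** Alice holds the $x$-parts of $n$ independent samples and Bob holds the $y$-parts. The protocol may choose any finite $n$ and use public and private randomness. Its cost $B$ is the largest number of bits exchanged. A message is a maximal run of bits from one party, and an *$r$-round protocol* has at most $r+1$ messages. One round thus consists of a message and a reply. Message lengths may be adaptive.

At the end, Alice outputs $\hat U$ and Bob outputs $\hat V$. The protocol has *accuracy $\epsilon$* on a class of matrices if, for each $M$ in the class, its objective is at least $\|M\|_{(k)}-\epsilon$ with probability at least $2/3$.

**Notation:** We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean, operator, Frobenius and nuclear norms. Logarithms are natural, and $c,C$ denote positive absolute constants. Throughout, $\Delta\ge C_0$ for a sufficiently large absolute constant $C_0$. Jointly Gaussian standard vectors $\xi,\zeta$ are *$\eta$-correlated* if $\mathbb E[\xi\zeta^\top]=\eta I$.

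**Standard facts:** We use the following results.

- **(F1)** For a $p\times q$ standard Gaussian matrix $G$ with $p\ge q$, each of the bounds $\|G\|\le\sqrt p+\sqrt q+t$ and $\sigma_q(G)\ge\sqrt p-\sqrt q-t$ fails with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001).
- **(F2)** If $u$ is uniform on the unit sphere of a $p$-dimensional subspace and $|z|\le1$, then $\mathbb P(|\langle z,u\rangle|\ge t)\le2e^{-pt^2/2}$.
- **(F3)** For the standard Gaussian measure $\gamma$, the quadratic Wasserstein distance satisfies $W_2(\mu,\gamma)^2\le2\,\mathrm{KL}(\mu\|\gamma)$ (Talagrand, 1996). In particular, the mean of $\mu$ has squared norm at most $2\,\mathrm{KL}(\mu\|\gamma)$.
- **(F4)** For $\eta$-correlated $\xi,\zeta$ and square-integrable vector-valued functions $a,b$, we have $|\mathbb E\langle a(\xi),b(\zeta)\rangle-\langle\mathbb Ea,\mathbb Eb\rangle|\le|\eta|\sqrt{\mathbb E|a|^2\,\mathbb E|b|^2}$. This is Gebelein's inequality, which follows from the Hermite expansion.

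## 3. Stochastic approximation across the views

Both algorithms use noisy matrix–vector products. We obtain these by randomizing the threshold scheme of Hadar & Shayevitz (2019), so that the noise is exactly Gaussian.

**Lemma 3.1.** *Suppose Alice holds $a\in\mathbb R^d$ with $|a|\le2$. For any integer $m\ge1$, one message of expected length at most $Cm$ gives Bob $M^\top a+\xi$, where $\xi\sim N(0,I/m)$ is independent of the past. The symmetric statement holds with the parties exchanged.*

*Proof.* By averaging independent repetitions, it suffices to treat $m=1$. If $a=0$, Alice selects the next sample. Otherwise she draws $s\sim N(|a|,1)$ and a standard exponential variable $E$, and sets $\vartheta=s-E/|a|$. She sends the index $J$ of the first fresh sample with $\langle x,a/|a|\rangle\ge\vartheta$.

The joint density of $(s,\vartheta)$ is proportional to $e^{-s^2/2+|a|\vartheta}\mathbf 1\{s\ge\vartheta\}$. Given $\vartheta$, the variable $s$ is therefore a standard Gaussian conditioned to exceed $\vartheta$, as is $\langle x_J,a/|a|\rangle$. Hence $x_J\sim N(a,I)$. The selection does not use Bob's samples, so $y_J$ equals $M^\top x_J$ plus independent $N(0,I-M^\top M)$ noise. Thus $y_J\sim N(M^\top a,I)$.

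Given $\vartheta$, the index $J$ is geometric, and $\vartheta\le s$. Therefore $\mathbb E\log J\le C(1+\mathbb Es^2)=O(1)$. A prefix code of length $O(1+\log J)$ completes the proof. □

We call this *querying $a$ at precision $m$*. All columns of a matrix can be queried in one message. It suffices to bound expected cost. Aborting at twenty times that bound gives a worst-case cost and a finite sample size, and adds at most $1/20$ to the failure probability.

Both algorithms end with the same *reply step*. Bob queries $\hat V$, and Alice outputs the polar factor $\hat U$ of the resulting matrix $M\hat V+\Xi$. Then

$$\operatorname{Tr}(\hat U^\top M\hat V)\ge\|M\hat V+\Xi\|_*-k\|\Xi\|\ge\|M\hat V\|_*-2k\|\Xi\|. \tag{2}$$

### 3.1. Block power iteration

Our first algorithm is a noisy power method, analyzed through principal angles as in Hardt & Price (2014). We name the parties so that Bob receives message $r$.

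**Algorithm 1: Block power iteration**

1. Set $m=\lceil10^6d\Delta^{1/r}/\rho^2\rceil$. The first speaker draws an orthonormal basis $P_0$ of a uniformly random subspace of dimension $100k$.
2. For $j=1,\dots,r$, the holder of $P_{j-1}$ queries it at precision $m$. The other party receives $Z_j$ and computes an orthonormal basis $P_j$ of its range.
3. Bob takes the top $k$ left singular vectors $\hat V$ of $Z_r$ and performs the reply step at precision $m$.

**Theorem 3.2.** *For $r\ge1$ and $0<\rho\le1$, there is an $r$-round protocol of cost $O(kd\,\Phi_r/\rho^2)$ with accuracy $k\rho/2$ on all $M$ of rank $k$ with $\sigma_k(M)\ge\rho$.*

*Proof.* We may assume $r\le\log\Delta$, since otherwise we can use $\lfloor\log\Delta\rfloor$ rounds. The expected cost is then $O(rkm)=O(kd\,\Phi_r/\rho^2)$.

Write $M=U\Sigma V^\top$ and $q=\Delta^{-1/(2r)}$. Let $c_j$ be $\sigma_k(U^\top P_j)$ or $\sigma_k(V^\top P_j)$, according to who holds $P_j$, and let $\Xi_j$ be the noise in message $j$. By (F1), with probability at least $0.9$, for all $j\le r+1$,

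$$c_0\ge\Delta^{-1/2},\qquad\|\Xi_j\|\le\frac{\rho q}{64},\qquad\|V^\top\Xi_j\|\le\frac{\rho q}{64}\sqrt{j/\Delta}.$$

Here and below, $U$ and $V$ are exchanged when Alice is the receiver. We show by induction that

$$1/c_j\le2+(q/32)^j\sqrt\Delta. \tag{3}$$

The range of $Z_j$ contains that of $V+\Xi'$, where $\Xi'=\Xi_j(U^\top P_{j-1})^+\Sigma^{-1}$. The induction hypothesis gives $\|V^\top\Xi'\|\le3/64$. Every vector $y$ in the $k$-dimensional range of $V+\Xi'$ therefore satisfies $|y|\le(1+2\|\Xi'\|)|V^\top y|$. So $1/c_j\le1+q/(32c_{j-1})$, which proves (3).

Since $\sigma_{k+1}(Z_r)\le\|\Xi_r\|$, we have $\|(I-\hat V\hat V^\top)M^\top P_{r-1}\|\le2\|\Xi_r\|$. By (3),

$$\|(I-\hat V\hat V^\top)V\Sigma\|\le2\|\Xi_r\|/c_{r-1}\le\rho/8.$$

Thus $\|M\hat V\|_*\ge\|M\|_{(k)}-k\rho/8$, and (2) finishes the proof. □

### 3.2. Gap-free power iteration

For general $M$ we use the self-adjoint dilation, as Arora et al. (2016) do. Set

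$$\tilde M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad H=I+\tfrac12\tilde M.$$

The iterate is a complex matrix $W_t\in\mathbb C^{2d\times k}$, with its upper half held by Alice and its lower half by Bob. We track its logarithmic growth, in the spirit of the analysis of Oja's method by Allen-Zhu & Li (2017). Complex iterates are convenient because complex Gaussian noise cannot decrease the expected log-modulus of a determinant.

**Algorithm 2: Gap-free power iteration**

1. Set $\delta=\epsilon/(5k)$, $T=\lceil K\log\Delta/\delta\rceil$ and $m=\lceil Kd/\delta\rceil$, where $K$ is a large constant. Publicly draw a Haar-distributed $W_0$ with orthonormal columns and a uniform $t_*\in\{0,\dots,T-1\}$.
2. For each $t<t_*$:
   - Query the real and imaginary parts of both halves of $W_t$ at precision $m$, and form $Z=HW_t+\Xi$.
   - Exchange Hermitian approximations of the two halves' Gram matrices, each within $10^{-3}$ in operator norm. Call their sum $\hat G$, and set $W_{t+1}=Z\hat G^{-1/2}$.
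3. Alice takes an orthonormal $P\in\mathbb R^{d\times2k}$ whose range contains the real and imaginary parts of her half of $W_{t_*}$. She queries it at precision $\lceil Kd/\delta^2\rceil$.
4. Bob takes the top $k$ left singular vectors $\hat V$ of the result and performs the reply step at that precision.

**Theorem 3.3.** *For $0<\epsilon\le k$, Algorithm 2 has accuracy $\epsilon$ on all $M$ and cost $O(k^3d\log\Delta/\epsilon^2)$.*

*Proof.* Suppose the singular values of $W_t$ lie in $[1/2,2]$ and $\|\Xi\|\le1/8$. Those of $Z$ then lie in $[1/8,4]$, and those of $W_{t+1}$ again lie in $[1/2,2]$. Each Gram matrix takes $O(k^2)$ bits, by the volume bound for nets of an operator-norm ball.

By (F1), the probability that $\|\Xi\|>1/8$ at some step is at most $2Te^{-cm}\le1/20$. We analyze the process that orthonormalizes exactly on such steps. It agrees with the protocol outside this event, and its expected cost is $O(T(km+k^2)+kd/\delta^2)$, as required.

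Let $h_1\ge\dots\ge h_{2d}$ be the eigenvalues of $H$, all in $[1/2,3/2]$. Let $W_\star$ contain its top $k$ eigenvectors, and define

$$F(W)=\log|\det(W_\star^\top W)|-\tfrac12\log\det(W^*W)\le0.$$

This depends only on the range of $W$, so to compute $\mathbb EF(W_0)$ we may take $W_0$ to be standard complex Gaussian. The squared modulus of the first determinant is then a product of Gamma variables of shapes $1,\dots,k$. The one of shape $i$ has expected logarithm at least $\log i-1$. The second log-determinant has mean at most $k\log(2d)$. Hence $\mathbb EF(W_0)\ge-\frac k2\log(2e^2\Delta)$.

The law of $\Xi$ is invariant under multiplication by a complex number of modulus one. Also, $z\mapsto\log|\det(W_\star^\top(HW_t+z\Xi))|$ is subharmonic. Given $W_t$, it follows that

$$\mathbb E\log|\det(W_\star^\top Z)|\ge\sum_{i\le k}\log h_i+\log|\det(W_\star^\top W_t)|.$$

Moreover, $\mathbb E[Z^*Z]=W_t^*H^2W_t+(d/m)I\preceq(1+16d/m)W_t^*H^2W_t$. Let $Q_t$ be an orthonormal basis for the range of $W_t$. Concavity of $\log\det$ gives

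$$\mathbb E[F(W_{t+1})\mid W_t]-F(W_t)\ge R_t-\frac{8kd}m,\qquad R_t=\sum_{i\le k}\log h_i-\tfrac12\log\det(Q_t^*H^2Q_t).$$

By interlacing, the $i$th eigenvalue of $Q_t^*H^2Q_t$ is at most $h_i^2$. Consequently

$$R_t\ge\frac29\Big(\sum_{i\le k}h_i^2-\operatorname{Tr}(Q_t^*H^2Q_t)\Big)\ge0.$$

Summing over $t$ and applying Markov's inequality shows that $9R_{t_*}\le k\delta$ with probability at least $19/20$.

Write $Q=Q_{t_*}$. Let $p_i\in[0,1]$ be the squared length of the projection of the $i$th eigenvector of $H$ onto its range. Since $\sum_ip_i=k$, every function $\psi$ satisfies

$$\sum_{i\le k}\psi(h_i)-\operatorname{Tr}(Q^*\psi(H)Q)=\sum_{i\le k}(1-p_i)(\psi(h_i)-\psi(h_k))+\sum_{i>k}p_i(\psi(h_k)-\psi(h_i)).$$

Each term for $\psi(h)=h$ is at most the corresponding term for $\psi(h)=h^2$. Hence $\operatorname{Tr}(Q^*\tilde MQ)\ge\|M\|_{(k)}-9R_{t_*}$. Ky Fan's principle, applied to the dilation of $P^\top M$, now gives $\|M^\top P\|_{(k)}\ge\|M\|_{(k)}-k\delta$.

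With probability at least $19/20$, both final noise matrices have norm at most $\delta$. Then $\|M\hat V\|_*\ge\|P^\top M\hat V\|_*\ge\|M^\top P\|_{(k)}-2k\delta$. By (2), the total loss is at most $5k\delta=\epsilon$. □

## 4. Optimality among all protocols

**Theorem 4.1.** *Let $0<\rho\le1/9$ and $r\ge1$. Suppose an $r$-round protocol has accuracy $k\rho/2$ on all matrices $M=\rho UV^\top$, where $U,V\in\mathbb R^{d\times k}$ have orthonormal columns. Then, whatever its number of samples,*

$$B\ge c\,\frac{kd}{\rho^2}\,r\big((d/k)^{1/r}-1\big).$$

### 4.1. A correlation inequality for rectangles

Comparing a rectangle's probability at correlations $\eta$, $0$ and $-\eta$ is an idea of Chakrabarti & Regev (2012). We need a dimension-free comparison whose loss is governed by gradients on the event of interest alone. The second step of the proof is a transport argument in the style of Otto & Villani (2000).

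**Lemma 4.2.** *Let $f,g:\mathbb R^n\to(0,1]$ be smooth, with $\nabla^2\log f\succeq-\frac12I$ and $\nabla^2\log g\succeq-\frac12I$. Suppose $|\nabla\log f|\le R$ on a set $A$ and $|\nabla\log g|\le R$ on a set $A'$. For $\eta$-correlated $\xi,\zeta$, put*

$$z_\eta=\mathbb E[(f\mathbf 1_A)(\xi)\,(g\mathbf 1_{A'})(\zeta)],\qquad \bar z=\int f\,d\gamma\int g\,d\gamma.$$

*If $0<\eta\le1/2$ and $\kappa=22\eta^2$, then*

$$z_0^{2+\kappa}\le e^{4\kappa R^2}\,\bar z^{\,\kappa}\,z_\eta\,z_{-\eta}.$$

*Proof.* Assume $z_0>0$. Let $\mu,\mu'$ be the probability measures proportional to $f\mathbf 1_A\gamma$ and $g\mathbf 1_{A'}\gamma$. Write $D=W_2(\mu,\gamma)$ and $D'=W_2(\mu',\gamma)$.

*Step 1: comparing the three correlations.* The density $L_\eta$ of an $\eta$-correlated pair with respect to $\gamma\otimes\gamma$ satisfies

$$\log L_\eta(x,y)=\text{const}+\frac{\eta\langle x,y\rangle-\frac{\eta^2}2(|x|^2+|y|^2)}{1-\eta^2}.$$

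Pass $\xi$ and $\zeta$ separately through optimal couplings, obtaining $\xi+a\sim\mu$ and $\zeta+b\sim\mu'$. By data processing, the mutual information of the new pair is at most $I(\xi;\zeta)=\mathbb E\log L_\eta(\xi,\zeta)$. Since $z_\eta/z_0=\int L_\eta\,d(\mu\otimes\mu')$, the Gibbs variational inequality yields

$$\log\frac{z_\eta}{z_0}\ge\mathbb E\log L_\eta(\xi+a,\zeta+b)-\mathbb E\log L_\eta(\xi,\zeta)=\frac{\eta\,\mathbb E\langle a,b\rangle-\frac{\eta^2}2(D^2+D'^2)}{1-\eta^2}.$$

The equality uses $\mathbb E\langle a,\zeta\rangle=\eta\,\mathbb E\langle a,\xi\rangle$ and $\mathbb E\langle b,\xi\rangle=\eta\,\mathbb E\langle b,\zeta\rangle$.

By (F4), applied to $\mathbb E[a\mid\xi]$ and $\mathbb E[b\mid\zeta]$, the quantity $\mathbb E\langle a,b\rangle$ is within $|\eta|DD'$ of $\langle\mathbb Ea,\mathbb Eb\rangle$. The latter does not depend on $\eta$, so it cancels when we add the inequality for $-\eta$:

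$$\log\frac{z_\eta z_{-\eta}}{z_0^2}\ge-\frac{\eta^2}{1-\eta^2}(D+D')^2\ge-\frac83\eta^2(D^2+D'^2). \tag{4}$$

*Step 2: bounding the transport cost.* The point $\xi+a$ lies in $A$. Expanding $\log f$ around it and using Jensen's inequality gives

$$\log\int f\,d\gamma\ge\mathbb E\log f(\xi)\ge\int\log f\,d\mu-RD-D^2/4.$$

By (F3),

$$\int\log f\,d\mu=\mathrm{KL}(\mu\|\gamma)+\log\int_Af\,d\gamma\ge D^2/2+\log\int_Af\,d\gamma.$$

Since $RD\le D^2/8+2R^2$, we obtain $D^2\le16R^2+8\log(\int f\,d\gamma/\int_Af\,d\gamma)$. Adding the analogous bound for $D'$ gives $D^2+D'^2\le32R^2+8\log(\bar z/z_0)$. Substitution in (4) proves the lemma. □

### 4.2. The queries implicit in a protocol

Draw $U,V$ independently from Haar measure, and write $\theta=(U,V)$. By averaging, we can fix all coins so that the protocol is deterministic and succeeds with probability at least $2/3$ over $\theta$ and the data. Put $\tau=3\rho\le1/3$. We may assume

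$$\tau^2B\le d^2,\qquad r\le B+1. \tag{5}$$

If the first condition fails, the theorem follows from $\Phi_r\le\Delta$. The second loses nothing because there are at most $B$ messages and $\Phi_r$ is decreasing. Pad with empty messages so that there are exactly $r+1$, and call the last speaker Alice. Let $\Pi_t$ denote the first $t$ messages.

**Smoothing:** Generate the two $n\times d$ data matrices as

$$(X+\sqrt2N)/\sqrt3,\qquad(Y+\sqrt2N')/\sqrt3.$$

Here the rows of $(X,Y)$ are whitened Gaussian pairs with cross-covariance $\tau UV^\top$, and $N,N'$ are independent standard Gaussian matrices. The inputs leading to a transcript prefix $\pi$ form a product set, so

$$\mathbb P(\Pi_t=\pi\mid\theta,X,Y)=f_\pi(X)\,g_\pi(Y).$$

Each factor is an indicator convolved with $N(0,2I)$ and does not depend on $\theta$. Discard prefixes for which a factor vanishes identically. The remaining factors are positive and smooth. The Hessian of the logarithm of each is a covariance matrix minus $\frac12I$, so the Hessian condition of Lemma 4.2 holds.

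Let $\mathcal F_t=\sigma(\theta,X,Y,\Pi_t)$. Differentiating the convolutions gives

$$\alpha_t:=\nabla\log f_{\Pi_t}(X)=\frac{\mathbb E[N\mid\mathcal F_t]}{\sqrt2},\qquad\beta_t:=\nabla\log g_{\Pi_t}(Y)=\frac{\mathbb E[N'\mid\mathcal F_t]}{\sqrt2}.$$

These are $n\times d$ matrix martingales starting at zero. Girish et al. (2023) use related center-of-mass martingales to bound the Fourier growth of protocols. Each of ours moves only when its owner speaks, and (F3) gives

$$\mathbb E\|\alpha_t\|_F^2+\mathbb E\|\beta_t\|_F^2\le I(N,N';\Pi_t\mid\mathcal F_0)\le B. \tag{6}$$

Their increments will play the role of queries. We measure progress by the $k\times k$ matrices

$$G_t=\tau^2\big(U^\top\alpha_t^\top\alpha_tU+V^\top\beta_t^\top\beta_tV\big),\qquad S_t=\lambda I+G_t,\qquad\lambda=k\log\Delta.$$

**Removing one factor:** Fix $\theta$ and a unit vector $w\in\mathbb R^k$, and put $u=Uw$ and $v=Vw$. Let $\mathbb P_\theta$ be the law just described, and let $\mathbb Q_\theta$ be the law in which $(X,Y)$ instead has cross-covariance $\tau(UV^\top-uv^\top)$.

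**Lemma 4.3.** *Let $\mathcal E$ be a disjoint union of events $\{\Pi_t=\pi,\ X\in A_\pi,\ Y\in A'_\pi\}$, with at most one event for each prefix $\pi$ of each length $t\le r$. Suppose $|(\nabla\log f_\pi)u|\le R$ on $A_\pi$ and $|(\nabla\log g_\pi)v|\le R$ on $A'_\pi$. Then*

$$\mathbb P_\theta(\mathcal E)^8\le\big((r+1)e^{4R^2}\big)^{50\tau^2}\,\mathbb Q_\theta(\mathcal E).$$

*Proof.* Write

$$Xu=\sqrt\tau\,\chi+\sqrt{1-\tau}\,\xi,\qquad Yv=\sqrt\tau\,\chi+\sqrt{1-\tau}\,\zeta,$$

where $\chi,\xi,\zeta$ are independent standard Gaussian vectors, independent also of $(X(I-uu^\top),Y(I-vv^\top))$. This gives $\mathbb P_\theta$. Set $\eta=\tau/(1-\tau)\le1/2$. Giving $(\xi,\zeta)$ correlation $-\eta$ produces $\mathbb Q_\theta$, and correlation $+\eta$ produces a third probability law.

Condition on $\chi$, $X(I-uu^\top)$ and $Y(I-vv^\top)$. Lemma 4.2 applies to each prefix, with $f_\pi,g_\pi$ viewed as functions of $\xi,\zeta$. Hölder's inequality gives

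$$\Big(\sum_\pi z_0(\pi)\Big)^{2+\kappa}\le e^{4\kappa R^2}\Big(\sum_\pi\bar z(\pi)\Big)^\kappa\Big(\sum_\pi z_\eta(\pi)\Big)\Big(\sum_\pi z_{-\eta}(\pi)\Big).$$

The prefixes of each length have total probability one, so $\sum\bar z\le r+1$. Disjointness gives $\sum z_\eta\le1$. The remaining two sums are the conditional probabilities of $\mathcal E$ under $\mathbb P_\theta$ and $\mathbb Q_\theta$. Finally, $\kappa\le50\tau^2$ and $2+\kappa\le8$. Jensen's inequality removes the conditioning. □

**Controlling all factors at once:** The next lemma says that a party can aim at the hidden subspace only as well as $S_t$ permits.

**Lemma 4.4.** *Let $D_0,\dots,D_r$ be positive semidefinite $d\times d$ matrices, with $D_t$ a function of $(X,\Pi_t)$ and $\sum_t\operatorname{Tr}D_t\le b$ always. Then, for an absolute constant $C_1$,*

$$\mathbb E\sum_{t=0}^r\mathbf 1\{\operatorname{Tr}G_t\le20d^2\}\operatorname{Tr}(S_t^{-1}U^\top D_tU)\le C_1b/d.$$

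*The same holds with $(Y,V)$ in place of $(X,U)$.*

*Proof.* Arrange the columns of $D_0^{1/2},D_1^{1/2},\dots$ along $[0,b]$ in order, giving each an interval whose length is its squared norm. An independent uniform point selects a time $T$ and a normalized column $z$, with $T=\infty$ if it misses every interval. Condition on this point. Then $T$ is a stopping time for $\sigma(X,\Pi_t)$, and $z$ is a unit vector determined by $(X,\Pi_T)$. It suffices to show

$$\mathbb E\big[\mathbf 1\{T<\infty,\ \operatorname{Tr}G_T\le20d^2\}\,z^\top US_T^{-1}U^\top z\big]\le C_1/d. \tag{7}$$

All events and expectations below are restricted to $T<\infty$.

*Step 1: one direction.* Fix $w,u,v$ as above. For an integer $j\ge1$, let

$$\mathcal E_j=\{\tau^2|\alpha_Tu|^2\le j,\quad\tau^2|\beta_Tv|^2\le j,\quad d\langle z,u\rangle^2\ge900j\}.$$

For each $\theta$, Lemma 4.3 applies to this event with $R^2=j/\tau^2$. The law $\mathbb Q_\theta$ depends on $\theta$ only through $U(I-ww^\top)$ and $V$. Given these, $u$ is uniform on the unit sphere of a subspace of dimension $d-k+1\ge d/2$. Thus (F2) gives $\mathbb E_\theta\mathbb Q_\theta(\mathcal E_j)\le2e^{-225j}$. Averaging Lemma 4.3 over $\theta$ yields

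$$\mathbb P(\mathcal E_j)\le2(r+1)^{7\tau^2}e^{-3j}.$$

Define $J=\frac d{900}U^\top zz^\top U-G_T$. If $w^\top Jw>1$, then $\mathcal E_j$ holds for $j=\lfloor d\langle z,u\rangle^2/900\rfloor$, and $w^\top Jw\le j+1$. Therefore

$$\mathbb E\exp(w^\top Jw)\le e+\sum_{j\ge1}e^{j+1}\mathbb P(\mathcal E_j)\le4(r+1)^{7\tau^2}\le70d^2.$$

The last inequality uses $\tau^2\le1/9$ and $r+1\le3d^2/\tau^2$, which follows from (5).

*Step 2: all directions.* Let $\Lambda$ be the average of $\exp(w^\top Jw)$ over the unit sphere of $\mathbb R^k$. By Markov's inequality, $\Lambda\le70d^3$ except with probability $1/d$. We claim that, whenever $\lambda_{\max}(J)\ge0$,

$$\tfrac12\lambda_{\max}(J)\le\log\Lambda+k\log(3\Delta)+\frac{2\operatorname{Tr}G_T}{k\Delta^2}. \tag{8}$$

This is immediate for $k=1$. For $k\ge2$, take the cap of Euclidean radius $1/\Delta$ around a top eigenvector $w_0$. Its measure is at least $(3\Delta)^{-k}$. By symmetry, a uniform point of the cap has second moment $(1-p)w_0w_0^\top+pI/k$, where $0\le p\le2/\Delta^2\le1/2$. Jensen's inequality on the cap, together with $\operatorname{Tr}J\ge-\operatorname{Tr}G_T$, proves (8).

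If $\Lambda\le70d^3$ and $\operatorname{Tr}G_T\le20d^2$, the right side of (8) is at most $C\lambda$, because $\log d\le2k\log\Delta$. Then $dU^\top zz^\top U\preceq C'S_T$, so $z^\top US_T^{-1}U^\top z\le C'/d$. On the exceptional event, this quantity is at most $1/\lambda\le1$. This proves (7). □

### 4.3. Growth of the determinant

*Proof of Theorem 4.1.* Put $h=\tau^2B/(kd)$. We must show that $h\ge c\,\Phi_r$.

**Progress per message:** For $t<r$, write $a_t=\alpha_{t+1}-\alpha_t$ and $b_t=\beta_{t+1}-\beta_t$, and set

$$\Gamma_t=\mathbb E[a_t^\top a_t\mid\mathcal F_t],\qquad\Gamma'_t=\mathbb E[b_t^\top b_t\mid\mathcal F_t],\qquad E_t=\tau^2(U^\top a_t^\top a_tU+V^\top b_t^\top b_tV).$$

Set $\Gamma_r=\Gamma'_r=0$. When Alice speaks, she extends $\pi$ to $\pi'$ with conditional probability $f_{\pi'}(X)/f_\pi(X)$. Hence $\Gamma_t$ is a function of $(X,\Pi_t)$. Likewise, $\Gamma'_t$ is a function of $(Y,\Pi_t)$.

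Let $\nu$ be the first time $t\le r$ at which

$$\operatorname{Tr}G_t>20d^2\qquad\text{or}\qquad\sum_{s\le t}\operatorname{Tr}(\Gamma_s+\Gamma'_s)>20B,$$

and set $\nu=\infty$ if there is none. By (5) and (6), Doob's and Markov's inequalities give $\mathbb P(\nu<\infty)\le1/10$.

Put $\omega_t=\mathbf 1\{t<\nu\}\operatorname{Tr}(S_t^{-1}E_t)$. Apply Lemma 4.4 to $D_t=\Gamma_t\mathbf 1\{\sum_{s\le t}\operatorname{Tr}\Gamma_s\le20B\}$ and to its counterpart for Bob. This gives

$$\mathbb E\sum_{t<r}\omega_t\le40C_1kh. \tag{9}$$

The martingale property gives $\mathbb E[S_{t+1}-S_t\mid\mathcal F_t]=\mathbb E[E_t\mid\mathcal F_t]$. By concavity, $\log\det S_{t+1}-\log\det S_t\le\operatorname{Tr}(S_t^{-1}(S_{t+1}-S_t))$. Therefore

$$\mathbb E\log\det(S_{r\wedge\nu}/\lambda)\le40C_1kh. \tag{10}$$

**The first message and the output:** The first message uses only one view, so $(\alpha_1,\beta_1)$ is independent of $\theta$. By (6),

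$$\mathbb E\operatorname{Tr}G_1\le\tau^2Bk/d=k^2h. \tag{11}$$

Alice speaks last, so $\hat U$ is determined by $(X,N,\Pi_r)$. Given $\mathcal F_r$, the law of $N$ depends only on $(X,\Pi_r)$. We may therefore apply Lemma 4.4 with $D_r=\mathbb E[\hat U\hat U^\top\mid\mathcal F_r]$ and all other $D_t=0$. Writing $O=U^\top\hat U\hat U^\top U\preceq I$, we obtain

$$\mathbb E\big[\mathbf 1\{\nu=\infty\}\operatorname{Tr}(S_r^{-1}O)\big]\le C_1k/d. \tag{12}$$

The variables in (9)–(12) are nonnegative. Since $1/3+5/10<1$, there is an outcome on which the protocol succeeds, $\nu=\infty$, and each of these four variables is at most ten times its stated bound. Fix such an outcome.

Success means $\langle U^\top\hat U,V^\top\hat V\rangle\ge k/2$, so $\operatorname{Tr}O\ge k/4$ by Cauchy–Schwarz. Put $s=d/(80C_1)$, and let $\ell$ count the eigenvalues of $S_r$ that are at least $s$. Then

$$k/4\le\operatorname{Tr}O\le\ell+s\operatorname{Tr}(S_r^{-1}O)\le\ell+k/8.$$

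Thus $\ell\ge k/8$.

**Any number of rounds:** The bound from (10) gives $\ell\log(s/\lambda)\le400C_1kh$. Since $s/\lambda=\Delta/(80C_1\log\Delta)$ and $\Delta\ge C_0$,

$$h\ge c\log\Delta. \tag{13}$$

For $r\ge\log\Delta$ we have $\Phi_r\le2\log\Delta$, so the theorem follows in that case.

**Few rounds:** Suppose $r<\log\Delta$. Let $\varphi(S)$ be the geometric mean of the $\ell$ largest eigenvalues of $S$. By (11) and (13),

$$\varphi(S_1)\le\lambda+\operatorname{Tr}G_1/\ell\le Ckh.$$

We also have

$$S_{t+1}\preceq2(S_t+E_t)=2S_t^{1/2}\big(I+S_t^{-1/2}E_tS_t^{-1/2}\big)S_t^{1/2}.$$

The product of the top $\ell$ singular values is submultiplicative. Together with the arithmetic–geometric mean inequality, this gives $\varphi(S_{t+1})\le2(1+\omega_t/\ell)\varphi(S_t)$.

By (9), $\sum_t\omega_t/\ell\le Ch$. By (13), $h/r\ge c$. Hence

$$\frac d{80C_1}\le\varphi(S_r)\le Ckh\prod_{t=1}^{r-1}2(1+\omega_t/\ell)\le kr\,(C'h/r)^r.$$

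Taking $r$th roots and using $r^{1/r}\le2$ gives $h\ge c\,r\Delta^{1/r}\ge c\,\Phi_r$. □

Combining the upper and lower bounds gives the main result.

**Corollary 4.5.** *Let $d\ge C_0k$. The following hold with absolute implied constants.*

1. *For $0<\epsilon\le k/18$, the least cost of a protocol with accuracy $\epsilon$ on all $M$ is*
$$\Theta\!\left(\frac{k^3d\log(d/k)}{\epsilon^2}\right).$$
2. *For $0<\rho\le1/9$ and $r\ge1$, the least cost of an $r$-round protocol with accuracy $k\rho/2$ on all rank-$k$ matrices with $\sigma_k(M)\ge\rho$ is*
$$\Theta\!\left(\frac{kd}{\rho^2}\,r\big((d/k)^{1/r}-1\big)\right).$$

*Proof.* For the first part, combine Theorem 3.3 with Theorem 4.1 at $\rho=2\epsilon/k$, using $\Phi_r\ge\log\Delta$. For the second, combine Theorems 3.2 and 4.1. □

## 5. Conclusion

When cost is measured by the information exchanged between views, iteration is necessary for efficient PLS, and noisy power methods are optimal. The lower bound also limits sample efficiency. Centralized empirical risk minimization needs $O(k^2d/\epsilon^2)$ samples in this model. Any method exchanging $O(k)$ bits per sample, such as a quantized stochastic power method, needs $\Omega(k^2d\log(d/k)/\epsilon^2)$.

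Our upper bounds assume whitened Gaussian views and discard samples freely. We have not determined the optimal cost for views of unequal dimension, or the cost with few rounds when $M$ has a substantial spectrum beyond its first $k$ singular values.

## References

Allen-Zhu, Z. and Li, Y. Follow the compressed leader: Faster online learning of eigenvectors and faster MMWU. In ICML, 2017.

Arora, R., Cotter, A., Livescu, K., and Srebro, N. Stochastic optimization for PCA and PLS. In Allerton Conference, 2012.

Arora, R., Mianjy, P., and Marinov, T. V. Stochastic optimization for multiview representation learning using partial least squares. In ICML, 2016.

Auddy, A., Cai, T. T., and Chakraborty, A. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230, 2026.

Chakrabarti, A. and Regev, O. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM Journal on Computing, 2012.

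Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. In Handbook of the Geometry of Banach Spaces, vol. 1, 2001.

Girish, U., Sinha, M., Tal, A., and Wu, K. Fourier growth of communication protocols for XOR functions. In FOCS, 2023.

Hadar, U. and Shayevitz, O. Distributed estimation of Gaussian correlations. IEEE Transactions on Information Theory, 2019.

Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. Communication complexity of estimating correlations. In STOC, 2019.

Hardt, M. and Price, E. The noisy power method: A meta algorithm with applications. In NIPS, 2014.

Otto, F. and Villani, C. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. Journal of Functional Analysis, 2000.

Rahmani, M. R., Yassaee, M. H., and Aref, M. R. Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953, 2025.

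Sahasranand, K. R. and Tyagi, H. Communication complexity of distributed high dimensional correlation testing. IEEE Transactions on Information Theory, 2021.

Simchowitz, M., El Alaoui, A., and Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In STOC, 2018.

Talagrand, M. Transportation cost for Gaussian and other product measures. Geometric and Functional Analysis, 1996.

Tan, J. Y. and Han, G. Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model. arXiv:2606.07124, 2026.
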